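\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{times}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\bS}{\mathbb{S}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ind}{\mathbf{I}}
\newcommand{\Xii}{\Xi_{\int}}
\newcommand{\pf}[1]{\par\medskip\noindent\underline{Proof of #1.}\ }
\newcommand{\qed}{\nobreak\hfill$\Box$\par\medskip}

\begin{document}

\title{Semi-Uniform Feller Stochastic Kernels\\ via the Classical Portmanteau Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Feinberg, Kasyanov, and Zgurovsky on equivalent definitions of semi-uniform Feller continuity for stochastic kernels from a Borel subset of a Polish space to a product of two such sets. Splicing two values of the kernel turns each definition into the corresponding condition of the classical portmanteau theorem. The same identity yields their criterion in terms of countable bases. The preservation of semi-uniform Feller continuity under integration is derived from one estimate for step functions. All proofs are self-contained.
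\\
\textbf{Keywords:} Stochastic kernel; semi-uniform Feller; portmanteau theorem; weak convergence; convergence in total variation.\\
\textbf{AMS(2020) subject classification:} Primary 60B10, Secondary 60J05
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper deals with stochastic kernels on a product of two spaces that are continuous weakly in the first coordinate and in total variation in the second one. Feinberg, Kasyanov, and Zgurovsky \cite{FKZ23} introduced such kernels and called them semi-uniform Feller. Their main theorem, restated below as Theorem~\ref{th:main}, gives five equivalent forms of this property. Our purpose is to prove it, together with the three other theorems established in \cite{FKZ23}, in a simpler way. The statements are theirs, and the contribution of this paper lies in the proofs.

The property comes from Markov decision processes with incomplete information, where the first coordinate is a hidden state and the second one is an observation. Conditions for weak continuity of the associated process of posterior distributions were found in \cite{Steklov,FKZ16,KSY}. Semi-uniform Feller continuity provides a common framework for them \cite{FKZ22}, and a further characterization of it appears in \cite{FK}.

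The five conditions resemble those of the portmanteau theorem, except that each limit must be uniform over the Borel sets of the second space. The proof in \cite{FKZ23} follows the pattern of the classical one and establishes this uniformity in every implication. We remove the uniformity at the outset. Let $P_n$ and $P$ be probability measures on a product $\bS_1\times\bS_2$. Uniformity in $B\subset\bS_2$ can be tested along sequences of sets $B_n$. The obstacle is that both $P_n(\,\cdot\times B_n)$ and $P(\,\cdot\times B_n)$ then vary with $n$, and neither has to converge. However,
\begin{equation}\label{eq:idea}
\begin{aligned}
&P_n(A\times B_n)-P(A\times B_n)\\
&\qquad=\big[P_n(A\times B_n)+P(A\times(\bS_2\setminus B_n))\big]-P(A\times\bS_2).
\end{aligned}
\end{equation}
As a function of $A$, the bracket is a \emph{nonnegative} measure, and the last term is a \emph{fixed} measure. This is the setting of the ordinary portmanteau theorem, which gives all the equivalences at once.

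We are not aware of an earlier use of \eqref{eq:idea} for this purpose. The other ingredients are old. The portmanteau theorem goes back to A.~D.~Alexandrov, and its version for finite intersections goes back to Kolmogorov and Prokhorov; see \cite[Section~2]{Bil} and \cite[Corollary~3.8]{Steklov}. We include a short proof of both, so that nothing about weak convergence has to be taken from elsewhere. For the results on integration we use partitions into small continuity sets, as in Ranga Rao \cite{Rao} and Parthasarathy \cite[Theorem~II.6.8]{Part}, and a one-sided form of the oscillation bounds of Billingsley and Tops{\o}e \cite{BT}.

For a metric space $\bS$ we write $\rho$ for its metric and $\cB(\bS)$ for its Borel $\sigma$-field. The interior, closure, boundary, and indicator of a set $A$ are $A^o$, $\bar A$, $\partial A$, and $\ind_A$. Measures are nonnegative and Borel. A Borel set $A$ is a \emph{$\nu$-continuity set} if $\nu(\partial A)=0$. Finite measures $\nu_n$ \emph{converge weakly} to $\nu$ if $\int f\,d\nu_n\to\int f\,d\nu$ for all bounded continuous $f$. The set $\bP(\bS)$ of probability measures carries the topology of weak convergence, which is metrizable when $\bS$ is separable.

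A \emph{stochastic kernel} $\Psi$ on $\bS$ given a metric space $\bS'$ is a family of measures $\Psi(\,\cdot\,|s')\in\bP(\bS)$, $s'\in\bS'$, such that $\Psi(A|\,\cdot\,)$ is Borel for every $A\in\cB(\bS)$. It is \emph{weakly continuous} if $s'\mapsto\Psi(\,\cdot\,|s')$ is a continuous map into $\bP(\bS)$. It is \emph{continuous in total variation} if $\sup_A|\Psi(A|u)-\Psi(A|s')|\to0$ as $u\to s'$, for every $s'$.

Let $\bS_1,\bS_2,\bS_3$ be Borel subsets of Polish spaces, and let $\Psi$ be a stochastic kernel on $\bS_1\times\bS_2$ given $\bS_3$. We abbreviate $\Psi(A\times B|s_3)$ to $\Psi(A,B|s_3)$. For a convergent sequence $s_3^{(n)}\to s_3$ in $\bS_3$, a bounded Borel function $f$ on $\bS_1$, and $B\in\cB(\bS_2)$, put
\[
\Delta_n(f,B):=\int_{\bS_1}f(s_1)\Psi(ds_1,B|s_3^{(n)})-\int_{\bS_1}f(s_1)\Psi(ds_1,B|s_3).
\]
We write $\Delta_n(A,B)$ for $\Delta_n(\ind_A,B)$. Suprema and infima in $B$ are always over $\cB(\bS_2)$.

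\begin{definition}[\cite{FKZ23}]\label{def:suf}
The kernel $\Psi$ is \emph{semi-uniform Feller} if $\sup_B|\Delta_n(f,B)|\to0$ for every convergent sequence $s_3^{(n)}\to s_3$ and every bounded continuous function $f$ on $\bS_1$.
\end{definition}

Section~\ref{sec:equi} states Theorem~\ref{th:lsec}, on integrals of lower semi-equicontinuous families, and recalls the portmanteau theorem. Section~\ref{sec:prop} states Theorems~\ref{th:main}--\ref{th:int} on semi-uniform Feller kernels. Section~\ref{sec:rel} relates the arguments to the earlier ones, and Section~\ref{sec:proofs} contains the proofs. Theorems~\ref{th:lsec}, \ref{th:main}, \ref{th:base}, and \ref{th:int} have the same numbers as in the arXiv version of \cite{FKZ23}.

\section{Lower Semi-Equicontinuity and Weak Convergence}\label{sec:equi}

This section states the result on families of functions that underlies Theorem~\ref{th:int}, and the classical theorem on which all the proofs rest. The terminology is that of \cite{FKL,FKZ23}.

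\begin{definition}\label{def:equi}
A family $\cA$ of real functions on a metric space $\bS$ is
\begin{itemize}
\item[{\rm(i)}] \emph{lower semi-equicontinuous at} $s$ if $\liminf_{u\to s}\inf_{f\in\cA}(f(u)-f(s))\ge0$;
\item[{\rm(ii)}] \emph{equicontinuous at} $s$ if $\lim_{u\to s}\sup_{f\in\cA}|f(u)-f(s)|=0$;
\item[{\rm(iii)}] \emph{uniformly bounded by} $M<\infty$ if $|f|\le M$ for all $f\in\cA$.
\end{itemize}
When no point is mentioned, {\rm(i)} and {\rm(ii)} are required at all points.
\end{definition}

Members of a lower semi-equicontinuous family are lower semi-continuous, and hence Borel.

\begin{theorem}\label{th:lsec}
Let $\bS_1,\bS_2,\bS_3$ be metric spaces with $\bS_2$ separable, and let $\Psi$ be a weakly continuous stochastic kernel on $\bS_2$ given $\bS_3$. If a family $\cA$ of functions on $\bS_1\times\bS_2$ is lower semi-equicontinuous and uniformly bounded by $M$, then the family
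\[
\cA^\Psi:=\Big\{(s_1,s_3)\mapsto\int_{\bS_2}f(s_1,s_2)\Psi(ds_2|s_3)\ :\ f\in\cA\Big\}
\]
on $\bS_1\times\bS_3$ has the same two properties.
\end{theorem}

Applying this to $\{\pm f:f\in\cA\}$ gives the two-sided statement.

\begin{corollary}\label{cor:equi}
Under the assumptions of Theorem~\ref{th:lsec}, if $\cA$ is equicontinuous, then so is $\cA^\Psi$.
\end{corollary}

We need the portmanteau theorem for finite measures, in the following form.

\begin{theorem}[classical; cf.\ {\cite[Section~2]{Bil}}]\label{th:port}
Let $\nu,\nu_1,\nu_2,\ldots$ be finite measures on a separable metric space $\bS$, and suppose that $\nu_n(\bS)\to\nu(\bS)$. The following conditions are equivalent:
\begin{itemize}
\item[{\rm(a$'$)}] $\nu_n$ converges weakly to $\nu$;
\item[{\rm(b$'$)}] $\liminf_n\nu_n(\cO)\ge\nu(\cO)$ for every open set $\cO$;
\item[{\rm(c$'$)}] $\limsup_n\nu_n(C)\le\nu(C)$ for every closed set $C$;
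\item[{\rm(d$'$)}] $\nu_n(A)\to\nu(A)$ for every $\nu$-continuity set $A$;
\item[{\rm(e$'$)}] $\liminf_n\int f\,d\nu_n\ge\int f\,d\nu$ for every bounded lower semi-continuous $f\ge0$;
\item[{\rm(f$'$)}] there is a countable base of the topology such that $\nu_n(\cO)\to\nu(\cO)$ for every finite intersection $\cO$ of its members.
\end{itemize}
\end{theorem}

\section{Characterizations of Semi-Uniform Feller Stochastic Kernels}\label{sec:prop}

In this section $\bS_1,\ldots,\bS_4$ are Borel subsets of Polish spaces, and $\Psi$ is a stochastic kernel on $\bS_1\times\bS_2$ given $\bS_3$. For $A\in\cB(\bS_1)$ let
\[
\mathtt F^\Psi_A:=\{s_3\mapsto\Psi(A,B|s_3)\ :\ B\in\cB(\bS_2)\}.
\]

\begin{definition}[\cite{FKZ23}]\label{def:wtv}
The kernel $\Psi$ is \emph{WTV-continuous} if $\mathtt F^\Psi_\cO$ is lower semi-equicontinuous for every open set $\cO\subset\bS_1$.
\end{definition}

Since $\Delta_n(f,\emptyset)=0$, we always have $\inf_B\Delta_n(f,B)\le0\le\sup_B\Delta_n(f,B)$. This accounts for the limit in condition (b) of the main theorem.

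\begin{theorem}\label{th:main}
The following conditions, each imposed for all convergent sequences $s_3^{(n)}\to s_3$ in $\bS_3$, are equivalent:
\begin{itemize}
\item[{\rm(a)}] $\Psi$ is semi-uniform Feller, that is, $\sup_B|\Delta_n(f,B)|\to0$ for every bounded continuous $f$ on $\bS_1$;
\item[{\rm(b)}] $\Psi$ is WTV-continuous, that is, $\inf_B\Delta_n(\cO,B)\to0$ for every open $\cO\subset\bS_1$;
\item[{\rm(c)}] $\sup_B\Delta_n(C,B)\to0$ for every closed $C\subset\bS_1$;
\item[{\rm(d)}] $\sup_B|\Delta_n(A,B)|\to0$ for every $A\in\cB(\bS_1)$ with $\Psi(\partial A,\bS_2|s_3)=0$;
\item[{\rm(e)}] $\liminf_n\inf_B\Delta_n(f,B)=0$ for every bounded lower semi-continuous $f\ge0$ on $\bS_1$.
\end{itemize}
Under any of them, the marginal kernel $\Psi(\bS_1,\,\cdot\,|\,\cdot\,)$ is continuous in total variation.
\end{theorem}

The next condition was formulated in \cite{FKZ23}. A version with a base independent of $s_3$ occurs in \cite[Theorem~4.4]{Steklov}.

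\begin{assumption}\label{as:base}
For every $s_3\in\bS_3$ there is a countable base $\tau_b^{s_3}$ of the topology of $\bS_1$ such that $\bS_1\in\tau_b^{s_3}$ and $\mathtt F^\Psi_\cO$ is equicontinuous at $s_3$ for every finite intersection $\cO$ of members of $\tau_b^{s_3}$.
\end{assumption}

\begin{theorem}\label{th:base}
Assumption~\ref{as:base} is necessary and sufficient for $\Psi$ to be semi-uniform Feller.
\end{theorem}

Finally, a stochastic kernel $\Xi$ on $\bS_1\times\bS_2$ given $\bS_3\times\bS_4$ induces a stochastic kernel $\Xii$ on $\bS_1\times\bS_2$ given $\bP(\bS_3)\times\bS_4$ by the formula
\begin{equation}\label{eq:Xi}
\Xii(A,B|\mu,s_4):=\int_{\bS_3}\Xi(A,B|s_3,s_4)\mu(ds_3).
\end{equation}

\begin{theorem}\label{th:int}
If one of the kernels $\Xi$ and $\Xii$ is semi-uniform Feller, then so is the other.
\end{theorem}

\section{Relation to Earlier Proofs and to Control with Incomplete Information}\label{sec:rel}

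In a control problem with incomplete information, $\Xi$ is the joint law of the next hidden state and observation, and $\Xii$ is the same law when only the distribution $\mu$ of the present hidden state is known. The theorems above are used in \cite[Theorem~6.2]{FKZ22} to show that the model with belief states is semi-uniform Feller exactly when the original model is. Section~\ref{sec:proofs} therefore shortens the route to that result. The changes relative to \cite{FKZ23} are as follows.

For Theorem~\ref{th:main}, the earlier proof carries suprema and infima in $B$ through a cycle of implications. It uses Pasch--Hausdorff envelopes for (a)$\Rightarrow$(e), and a three-term uniform estimate for (d)$\Rightarrow$(a). Here no implication needs a uniform estimate, because \eqref{eq:idea} treats all five conditions together.

For Theorem~\ref{th:base}, the earlier proof uses an additional lemma on differences of base sets and Fatou's lemma for a series of infima. Here sufficiency follows directly from \eqref{eq:idea}. Necessity rests on the same standard choice of balls with null boundaries as in \cite{FKZ23}.

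For Theorem~\ref{th:lsec}, the earlier proof combines a lemma on parameterized Lipschitz envelopes, Ranga Rao's uniformity theorem, and two applications of Fatou's lemma. These are replaced by inequality \eqref{eq:step} below. Theorem~\ref{th:int} is deduced from it as in \cite{FKZ23}, except that we work with Definition~\ref{def:suf} directly and do not need Theorem~\ref{th:main}.

\section{Proofs of Theorems~\ref{th:lsec}--\ref{th:int}}\label{sec:proofs}

We first dispose of the textbook material, namely Lemma~\ref{lem:cont} and Theorem~\ref{th:port}. Neither involves a second coordinate or any uniformity.

\begin{lemma}\label{lem:cont}
Let $\nu$ be a finite measure on a separable metric space $\bS$.
\begin{itemize}
\item[{\rm(i)}] There is a countable base of the topology that contains $\bS$ and whose finite intersections are $\nu$-continuity sets.
\item[{\rm(ii)}] For every $\delta>0$ there is an at most countable partition of $\bS$ into nonempty $\nu$-continuity sets of diameter less than $\delta$.
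\end{itemize}
\end{lemma}

\pf{Lemma~\ref{lem:cont}}
Continuity sets form an algebra, since $\partial(\bS\setminus A)=\partial A$ and $\partial(A\cap A')\subset\partial A\cup\partial A'$. Let $\{o_j\}$ be a countable dense set. Concentric spheres are disjoint, so for all but countably many $r>0$ all the open balls $U(o_j;r)$ are continuity sets. Choose such radii $r_k\to0$. The balls $U(o_j;r_k)$, together with $\bS$, give (i). For (ii), fix $k$ with $2r_k<\delta$ and take the nonempty sets among $U(o_j;r_k)\setminus\bigcup_{i<j}U(o_i;r_k)$. \qed

\pf{Theorem~\ref{th:port}}
Let $\cK$ be the set of bounded Borel functions $f$ with $\liminf_n\int f\,d\nu_n\ge\int f\,d\nu$. It contains all constants and is closed under nonnegative linear combinations. It also contains every bounded increasing limit $f$ of functions $f_k\in\cK$, because $\liminf_n\int f\,d\nu_n\ge\int f_k\,d\nu\uparrow\int f\,d\nu$.

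(a$'$)$\Rightarrow$(b$'$). For open $\cO\ne\bS$, we have $\min\{1,k\rho(\,\cdot\,,\bS\setminus\cO)\}\uparrow\ind_\cO$.

(b$'$)$\Rightarrow$(e$'$). The sets $\{f>t\}$ are open, and the finite sums $2^{-k}\sum_{j\ge1}\ind_{\{f>j2^{-k}\}}$ increase to $f$.

(e$'$)$\Rightarrow$(a$'$). If $f$ is continuous and $|f|\le M$, then $M\pm f\in\cK$, and so $\pm f\in\cK$.

(b$'$)$\Leftrightarrow$(c$'$). Take complements.

(b$'$), (c$'$)$\Rightarrow$(d$'$). Use $A^o\subset A\subset\bar A$ and $\nu(A^o)=\nu(\bar A)$.

(d$'$)$\Rightarrow$(f$'$). Use Lemma~\ref{lem:cont}(i).

(f$'$)$\Rightarrow$(b$'$). By inclusion--exclusion, $\cK$ contains the indicators of finite unions of base sets. Every open set is an increasing limit of such unions. \qed

\pf{Theorem~\ref{th:lsec}}
The bound $M$ is clear, and we may assume $\cA\ne\emptyset$. Let $(s_1^{(n)},s_3^{(n)})\to(s_1,s_3)$, and put $\mu_n:=\Psi(\,\cdot\,|s_3^{(n)})$ and $\mu:=\Psi(\,\cdot\,|s_3)$. For each $k\ge1$, Lemma~\ref{lem:cont}(ii) gives a partition $\{D_{kj}\}_j$ of $\bS_2$ into $\mu$-continuity sets of diameter less than $1/k$. For $f\in\cA$ and $s_2\in D_{kj}$ define
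\[
\begin{aligned}
f_k(s_2)&:=\inf\{f(u_1,u_2)\ :\ \rho(u_1,s_1)<1/k,\ u_2\in D_{kj}\},\\
\omega_k(s_2)&:=\sup_{g\in\cA}\,[g(s_1,s_2)-g_k(s_2)].
\end{aligned}
\]
Then $|f_k|\le M$ and $0\le\omega_k\le2M$. On each $D_{kj}$ the function $f_k$ is constant, and $\omega_k$ is a supremum of lower semi-continuous functions. Hence both are Borel. The points $u_1,u_2$ in the infimum lie within $1/k$ of $s_1,s_2$ respectively, so lower semi-equicontinuity at $(s_1,s_2)$ gives $\omega_k(s_2)\to0$ as $k\to\infty$.

Once $\rho(s_1^{(n)},s_1)<1/k$, every $f\in\cA$ satisfies $f(s_1^{(n)},\cdot\,)\ge f_k$ and $f(s_1,\cdot\,)\le f_k+\omega_k$. Therefore
\begin{equation}\label{eq:step}
\begin{aligned}
&\int f(s_1^{(n)},\cdot\,)\,d\mu_n-\int f(s_1,\cdot\,)\,d\mu\\
&\qquad\ge-M\sum_j|\mu_n(D_{kj})-\mu(D_{kj})|-\int\omega_k\,d\mu,
\end{aligned}
\end{equation}
and the right side does not depend on $f$. Since $\mu_n$ and $\mu$ are probability measures, the sum equals $2\sum_j(\mu(D_{kj})-\mu_n(D_{kj}))^+$. The $j$th term here is at most $\mu(D_{kj})$ and tends to zero as $n\to\infty$ by Theorem~\ref{th:port}(d$'$). By dominated convergence, the sum tends to zero as $n\to\infty$, and $\int\omega_k\,d\mu\to0$ as $k\to\infty$. Taking in \eqref{eq:step} the infimum over $f$, the lower limit in $n$, and then the limit in $k$ proves the theorem. \qed

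\pf{Theorem~\ref{th:main}}
Fix $s_3^{(n)}\to s_3$. Each of (a)--(e) can be applied to the function $1$ or to the set $\bS_1$. Since $\Delta_n(1,\bS_2\setminus B)=-\Delta_n(1,B)$, each of them yields
\begin{equation}\label{eq:mass}
\sup_B|\Delta_n(1,B)|=\sup_B\Delta_n(1,B)=-\inf_B\Delta_n(1,B)\to0.
\end{equation}
This is the assertion on the marginal kernel, and we may assume \eqref{eq:mass} from now on.

For an arbitrary sequence $(B_n)$ in $\cB(\bS_2)$, define finite measures on $\bS_1$ by
\begin{equation}\label{eq:splice}
\nu_n:=\Psi(\,\cdot\,,B_n|s_3^{(n)})+\Psi(\,\cdot\,,\bS_2\setminus B_n|s_3),\qquad
\nu:=\Psi(\,\cdot\,,\bS_2|s_3).
\end{equation}
For every bounded Borel function $f$,
\begin{equation}\label{eq:key}
\int f\,d\nu_n-\int f\,d\nu=\Delta_n(f,B_n).
\end{equation}
In particular, $\nu_n(\bS_1)\to\nu(\bS_1)$ by \eqref{eq:mass}.

For a given $f$, the set $B_n$ can be chosen to attain the supremum or the infimum of $\Delta_n(f,\cdot\,)$, or the supremum of its absolute value, to within $1/n$. By \eqref{eq:key} and $\Delta_n(f,\emptyset)=0$, each of (a)--(e) therefore holds along $s_3^{(n)}$ if and only if the matching condition among (a$'$)--(e$'$) holds for the measures \eqref{eq:splice} for every sequence $(B_n)$. For every sequence $(B_n)$, conditions (a$'$)--(e$'$) are equivalent by Theorem~\ref{th:port}. \qed

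\pf{Theorem~\ref{th:base}}
\emph{Necessity.} Given $s_3$, take the base provided by Lemma~\ref{lem:cont}(i) for the measure $\Psi(\,\cdot\,,\bS_2|s_3)$, and apply Theorem~\ref{th:main}(d) to its finite intersections.

\emph{Sufficiency.} Let $s_3^{(n)}\to s_3$, and form the measures \eqref{eq:splice} for any sequence $(B_n)$. By Assumption~\ref{as:base} and \eqref{eq:key}, $\nu_n(\cO)\to\nu(\cO)$ for all finite intersections $\cO$ of members of $\tau_b^{s_3}$, including $\cO=\bS_1$. By Theorem~\ref{th:port}, $\nu_n$ converges weakly to $\nu$. Thus $\Delta_n(f,B_n)\to0$ for every bounded continuous $f$ and every $(B_n)$, which is Definition~\ref{def:suf}. \qed

\pf{Theorem~\ref{th:int}}
Let $\Xii$ be semi-uniform Feller. The map sending $s_3$ to the Dirac measure $\delta_{s_3}$ is continuous, and $\Xi(\,\cdot\,|s_3,s_4)=\Xii(\,\cdot\,|\delta_{s_3},s_4)$. Hence $\Xi$ is semi-uniform Feller.

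Conversely, let $\Xi$ be semi-uniform Feller, and let $f$ be bounded and continuous on $\bS_1$. The functions
\[
h_B(s_4,s_3):=\int_{\bS_1}f(s_1)\Xi(ds_1,B|s_3,s_4),\qquad B\in\cB(\bS_2),
\]
are uniformly bounded and, by Definition~\ref{def:suf}, equicontinuous. Apply Corollary~\ref{cor:equi} to the weakly continuous kernel $\mu\mapsto\mu$ on $\bS_3$ given $\bP(\bS_3)$. In view of \eqref{eq:Xi}, it shows that the functions
\[
(s_4,\mu)\mapsto\int_{\bS_3}h_B(s_4,s_3)\mu(ds_3)=\int_{\bS_1}f(s_1)\Xii(ds_1,B|\mu,s_4),\qquad B\in\cB(\bS_2),
\]
are equicontinuous. This is Definition~\ref{def:suf} for $\Xii$. \qed

\begin{remark}
{\rm The proofs of Theorems~\ref{th:main} and \ref{th:base} use only that $\bS_1$ is a separable metric space, $\bS_2$ is a measurable space, and $\bS_3$ is a metric space. The equivalence of (a)--(e) holds along each convergent sequence $s_3^{(n)}\to s_3$ separately.}
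\end{remark}

\end{document}
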